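# On the Maximum Principle for Differential Inclusions with State Constraints: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Ioffe's necessary conditions for a $W^{1,1}$-local minimum in an optimal control problem with a differential inclusion and a state constraint. The right-hand side may have unbounded nonconvex values. Near the optimal arc it is pseudo-Lipschitz and satisfies a tempered growth condition. The state constraint function is upper semicontinuous and, uniformly over all times, Lipschitz in the state. The proof applies Ekeland's principle to one penalized functional and passes to the limit in the multipliers once. It uses no earlier necessary conditions for dynamic problems and no infinite-dimensional subdifferential calculus. An example answers in the negative a question raised by Ioffe about the range of the maximum condition.

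**Keywords** Optimal control · Differential inclusion · State constraint · Maximum principle · Ekeland's principle

**Mathematics Subject Classification** 49K21 · 49J52 · 49J53

## 1 Introduction

The aim of this paper is to prove the principal result of Ioffe [1, Theorem 3.3] by elementary means. That theorem concerns state-constrained problems for differential inclusions. It gives the partially convexified Euler–Lagrange inclusion, together with a maximum condition over all velocities at which the right-hand side has the Aubin property, however far they are from the optimal velocity.

The result has a long history. The partially convexified inclusion appeared for convex-valued mappings in the work of Smirnov [2] and Loewen and Rockafellar [3]. Ioffe [4] and Vinter and Zheng [5] obtained it, together with the maximum condition, without convexity. Clarke [6] reduced the hypotheses to pseudo-Lipschitz continuity and tempered growth on a ball of velocities, and Bettiol, Boccia and Vinter [7] added state constraints to his theorem. The extension of the maximum condition beyond the ball is due to [1]. Later treatments are [8, 9].

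The proofs of such results known to me proceed in stages, with the necessary conditions for one problem serving as input for the next. In [1], conditions for a generalized Bolza problem are first derived by fuzzy calculus in $L^2$ and $G$-subdifferential calculus. They are transferred to Lipschitz inclusions through an alternative with a regular and a singular case. The pseudo-Lipschitz mapping is then lifted to a Lipschitz mapping in a space of higher dimension. Each stage needs its own compactness argument for the multipliers.

The proof below has none of these stages. In particular, the Bolza theorem of [1] is neither used nor reproved. We regard a point $(y(t),v(t))$ of the graph of $F(t,\cdot)$ as a control, put $\dot x=v$, and penalize $x-y$ quadratically. At an Ekeland point the control solves, for almost every $t$, a minimization problem in $\mathbb R^{2n}$. This one problem yields three things:

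- stationarity gives the Euler–Lagrange inclusion;
- comparison with the points $(x(t),u)$ of the graph gives the maximum condition;
- the same comparison, for one well-chosen $u$, gives nontriviality.

The choice of that $u$ rests on the elementary inequality (2), which replaces the lifting. The inequality survives taking finite minima, so distant velocities need no separate argument.

Most of the ingredients are known. Decoupling of the state variable goes back to Clarke [10] and Ioffe and Rockafellar [11]. Applying Ekeland's principle [12] to a measure of infeasibility with a shifted cost is Clarke's method [13], and the Euclidean form of that measure is found in Mordukhovich [14] and Li and Yong [15]. Chattering followed by separation is classical [16]. Discouraging velocities near the edge of the ball is the idea behind the lifting in [6] and, as I recall, behind the treatment in [8]. What is offered here is inequality (2) and the one-stage argument built on it. My detailed comparison is with [1], as I did not have the full texts of [8, 9] at hand.

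Section 2 lists the standard facts we use and proves two propositions. The theorem is stated in Sect. 3 and proved in Sect. 4. Section 5 deals with the question left open in [1].

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball, $B(c,r)=c+rB$ and $s^+=\max\{s,0\}$. The $L^1$-norm and the supremum norm on $[0,T]$ are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. For $x\in W^{1,1}$ we set $\|x\|_{1,1}=|x(0)|+\|\dot x\|_1$ and $[x]=(x(0),x(T))$.

Ekeland's principle [12] is used in the following form. Let $J$ be a lower semicontinuous (lsc) function from a complete metric space to $[0,\infty]$, and let $J(z_0)\le\varepsilon^2$. Then there is $\hat z$ with $d(\hat z,z_0)\le\varepsilon$ that minimizes $J+\varepsilon d(\cdot,\hat z)$.

### 2.1 Subdifferentials

The symbols $\partial$ and $N$ denote the limiting subdifferential and the limiting normal cone, always in finite dimensions. We need three facts. The first two are in [17, Chaps. 6 and 8–10], and the third follows from Lebourg's theorem [13, Theorem 2.3.7].

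**(S1)** If the functions $f_i$ are Lipschitz near $x\in C$, the set $C$ is locally closed at $x$, and the finite sum $\sum f_i$ has a local minimum on $C$ at $x$, then $0\in\sum\partial f_i(x)+N(C,x)$.

**(S2)** If $x_j\to x$ in $C$, $\theta_j\in N(C,x_j)$ and $\theta_j\to\theta$, then $\theta\in N(C,x)$. The subdifferential of a $K$-Lipschitz function has the same closedness property, and its values are nonempty subsets of $KB$.

**(S3)** If $f$ is Lipschitz near the segment joining $x$ and $x'$, then $f(x')-f(x)\le\langle\theta,x'-x\rangle$ for some $\xi$ in the segment and some $\theta\in\partial f(\xi)$.

### 2.2 Lipschitz Properties of Set-Valued Mappings

Fix $\eta\in(0,1)$. For a closed-valued $\Phi:\mathbb R^n\rightrightarrows\mathbb R^n$ and parameters $c\in\mathbb R^n$, $r>0$, $R\ge0$, $\rho>0$, consider the conditions

$$
\Phi(x)\cap B(c,r)\subset\Phi(x')+R|x-x'|B,\qquad \Phi(x)\cap B(c,(1-\eta)r)\neq\emptyset\qquad(x,x'\in\rho B).\tag{1}
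$$

The mapping has the *Aubin property* at $(0,u)\in\operatorname{Graph}\Phi$ if the first condition holds with $c=u$ and some $r,R,\rho$. At other points of the graph the property is defined by translation.

**Proposition 2.1** *Assume (1), and set*

$$
\Gamma=\{(y,v):|y|\le\rho,\ v\in\Phi(y)\cap B(c,r)\},\qquad \pi(v)=\frac2\eta\,\big(|v-c|-(1-\eta)r\big)^+ .
$$

(a) *The set $\Gamma$ is closed.*

(b) *For any $(y,v)\in\Gamma$ and $x\in\rho B$ there is $v'$ such that $(x,v')\in\Gamma$ and*

$$
\pi(v')+|v'-v|\le\pi(v)+\frac{3R}{\eta}|x-y|.\tag{2}
$$

(c) *If $(y,v)\in\Gamma$, $|y|<\rho$, $|v-c|<r$ and $(q,p)\in N(\operatorname{Graph}\Phi,(y,v))$, then $|q|\le R|p|$.*

*Proof* (a) If points $(y_j,v_j)\in\Gamma$ converge to $(y,v)$, then $d(v_j,\Phi(y))\le R|y_j-y|\to0$. Hence $v\in\Phi(y)$.

(b) Take $v_1\in\Phi(x)$ with $|v_1-v|\le R|x-y|$. Since $\pi$ is $(2/\eta)$-Lipschitz, $v_1$ satisfies (2). If $v_1\in B(c,r)$, let $v'=v_1$. Otherwise $\pi(v_1)>2r$, and we take any $v'\in\Phi(x)\cap B(c,(1-\eta)r)$. Then $\pi(v')+|v'-v|\le 2r<\pi(v_1)$, and (2) holds again.

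(c) This is well known, and we recall the usual argument. Let $(q,p)$ be a Fréchet normal. For small $s>0$ choose $v_s\in\Phi(y+sq)$ with $|v_s-v|\le Rs|q|$. Then $s|q|^2+\langle p,v_s-v\rangle\le o(s)$, so $|q|\le R|p|$. Limiting normals are limits of Fréchet normals at nearby points. □

### 2.3 Measurability

Subsets of $[0,T]\times\mathbb R^d$, and functions on this space, are called measurable if they are measurable for the product of the Lebesgue and Borel $\sigma$-algebras. The projection of a measurable set to $[0,T]$ is Lebesgue measurable, and the set has a measurable selection over its projection [18, Theorems III.22 and III.23].

Let $F:[0,T]\times\mathbb R^n\rightrightarrows\mathbb R^n$ have closed values and a measurable graph. Then, for fixed parameters, *the set of $t$ for which $F(t,\cdot)$ satisfies (1) is measurable.*

Indeed, the graph becomes Borel after a null set of $t$ is discarded. A Borel set with compact sections has a Borel projection [19, Theorem 18.18], so $d(v,F(t,x))$ is a Borel function of $(t,x,v)$. Now (1) fails at $t$ exactly when there are $x,x'\in\rho B$ and $v$ such that either $d(c,F(t,x))>(1-\eta)r$, or $v\in F(t,x)\cap B(c,r)$ and $d(v,F(t,x'))>R|x-x'|$. These $t$ form the projection of a Borel set.

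### 2.4 Relaxation

For $\zeta=(a,y,v)\in\mathbb R^n\times L^1\times L^1$, with $y$ and $v$ taking values in $\mathbb R^n$, put

$$
\|\zeta\|=|a|+\|y\|_1+\|v\|_1,\qquad x_\zeta(t)=a+\int_0^tv\,ds .
$$

For a finite measure $\nu$ with compact support in $[0,T]\times\mathbb R^n$, put

$$
\beta_\nu(t)=\int_{[t,T]\times\mathbb R^n}\theta\,d\nu(s,\theta).
$$

**Proposition 2.2** *Let $A\subset[0,T]\times\mathbb R^n$ be nonempty and compact, let $\kappa\ge0$, let $\psi:\mathbb R^n\to\mathbb R$ be convex, and let $f:[0,T]\times\mathbb R^{2n}\to(-\infty,\infty]$ be measurable. Call $\zeta$ admissible if $f(t,y(t),v(t))$ is summable. Suppose that $\hat\zeta=(\hat a,\hat y,\hat v)$ is a local minimizer, among admissible triples, of*

$$
\kappa\max_{(t,\theta)\in A}\langle\theta,x_\zeta(t)-x_{\hat\zeta}(t)\rangle+I(\zeta),\qquad I(\zeta)=\psi(a)+\int_0^Tf(t,y(t),v(t))\,dt .
$$

*Then there is a measure $\nu\ge0$ on $A$ of mass $\kappa$ such that $\hat a$ minimizes $\psi(a)+\langle\beta_\nu(0),a\rangle$ on $\mathbb R^n$ and, for almost every $t$, the pair $(\hat y(t),\hat v(t))$ minimizes $f(t,y,v)+\langle\beta_\nu(t),v\rangle$ on $\mathbb R^{2n}$.*

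If $\kappa=0$, then $\nu=0$ and $A$ plays no role, so in that case we allow $A$ to be empty.

*Proof* After a translation and subtraction of the values at $\hat\zeta$, we may assume that $\hat\zeta=0$, $\psi(0)=0$ and $f(t,0,0)=0$. For admissible $\zeta$ define $\varphi_\zeta\in C(A)$ by $\varphi_\zeta(t,\theta)=\kappa\langle\theta,x_\zeta(t)\rangle+I(\zeta)$.

Take finitely many admissible $\zeta_i=(a_i,y_i,v_i)$ and disjoint intervals in $[0,1)$ of lengths $\alpha_i$. Let $\chi_{ij}(t)$ equal $1$ if the fractional part of $jt$ lies in the $i$th interval, and $0$ otherwise. For every summable $h$,

$$
\int_0^t\chi_{ij}h\,ds\to\alpha_i\int_0^th\,ds\quad\text{uniformly in }t\text{ as }j\to\infty .
$$

This is clear for step functions and follows in general by density. Hence the admissible triples $\zeta^j=(\sum_i\alpha_ia_i,\sum_i\chi_{ij}y_i,\sum_i\chi_{ij}v_i)$ satisfy

$$
x_{\zeta^j}\to\sum\alpha_ix_{\zeta_i}\ \text{uniformly},\quad \limsup_j\|\zeta^j\|\le\sum\alpha_i\|\zeta_i\|,\quad \limsup_j I(\zeta^j)\le\sum\alpha_iI(\zeta_i).
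$$

Local minimality gives $\max_A\sum\alpha_i\varphi_{\zeta_i}\ge0$ for small $\alpha_i\ge0$. By homogeneity this holds for all $\alpha_i\ge0$.

Thus the convex cone generated by the $\varphi_\zeta$ misses the open convex cone of strictly negative functions in $C(A)$. Separating the two, we find a probability measure $\nu_0$ on $A$ with $\int\varphi_\zeta\,d\nu_0\ge0$ for all admissible $\zeta$. With $\nu=\kappa\nu_0$, Fubini's theorem turns this into

$$
\psi(a)+\langle\beta_\nu(0),a\rangle+\int_0^T\big(f(t,y,v)+\langle\beta_\nu,v\rangle\big)\,dt\ge0.\tag{3}
$$

Taking $y=v=0$ proves the first assertion. If the second failed, then for some $M$ the set

$$
\{(t,y,v):|y|+|v|\le M,\ -M\le f(t,y,v)+\langle\beta_\nu(t),v\rangle<0\}
$$

would have a projection of positive measure. A measurable selection, extended by zero, would violate (3) with $a=0$. □

## 3 Statement of the Problem and Main Result

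We consider the following problem on $W^{1,1}$:

$$
\begin{aligned}&\text{minimize }\ \ell(x(0),x(T))\\ &\text{s.t. }\ \dot x\in F(t,x)\ \text{a.e.},\quad (x(0),x(T))\in S,\quad g(t,x(t))\le0\ \ \forall t\in[0,T].\end{aligned}\tag{OC}
$$

The hypotheses refer to a feasible arc $\bar x$ and a number $\bar\varepsilon>0$.

**(H1)** The function $\ell$ is Lipschitz near $[\bar x]$, and $S\subset\mathbb R^{2n}$ is closed.

**(H2)** The function $g$ is upper semicontinuous on $\{(t,x):|x-\bar x(t)|\le\bar\varepsilon\}$. There is $K$ such that $g(t,\cdot)$ is $K$-Lipschitz on $B(\bar x(t),\bar\varepsilon)$ for every $t$.

**(H3)** The mapping $F$ has closed values and a measurable graph. There are a measurable $\bar r(t)>0$, a summable $\bar R(t)\ge0$ and $\eta\in(0,1)$ such that, for almost every $t$ and all $x,x'\in B(\bar x(t),\bar\varepsilon)$,

$$
F(t,x)\cap B(\dot{\bar x}(t),\bar r(t))\subset F(t,x')+\bar R(t)|x-x'|B,\qquad F(t,x)\cap B(\dot{\bar x}(t),(1-\eta)\bar r(t))\ne\emptyset .
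$$

Let $U(t)$ be the closure of the set of $u\in F(t,\bar x(t))$ such that $F(t,\cdot)$ has the Aubin property at $(\bar x(t),u)$. With $\partial g$ denoting the subdifferential in $x$, set

$$
\partial_C^>g(t,x)=\operatorname{conv}\{\lim\theta_j:\ \theta_j\in\partial g(t_j,x_j),\ (t_j,x_j)\to(t,x),\ g(t_j,x_j)>g(t,x)\}.
$$

**Theorem 3.1** (Ioffe [1, Theorem 3.3]) *Assume (H1)–(H3), and let $\bar x$ be a $W^{1,1}$-local minimizer in (OC). Then there are*

- *a number $\lambda\ge0$ and a measure $\mu\ge0$ supported on $\{t:g(t,\bar x(t))=0\}$;*
- *a Borel function $\gamma$ with $\gamma(t)\in\partial_C^>g(t,\bar x(t))$ $\mu$-a.e.;*
- *a measurable $q$ with $|q(t)|\le\bar R(t)$ a.e.;*
- *a left-continuous function of bounded variation $p(t)=p(0)+\int_0^tq\,ds+\int_{[0,t)}\gamma\,d\mu$,*

*such that*

(i) $\lambda+\|p\|_\infty+\mu([0,T])=1$;

(ii) $\big(p(0),-p(T)-\gamma(T)\mu(\{T\})\big)\in\lambda\partial\ell([\bar x])+N(S,[\bar x])$;

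(iii) $q(t)\in\operatorname{conv}\{q':(q',p(t))\in N(\operatorname{Graph}F(t,\cdot),(\bar x(t),\dot{\bar x}(t)))\}$ *for almost every $t$;*

(iv) *for almost every $t$, $\langle p(t),u-\dot{\bar x}(t)\rangle\le0$ for all $u\in U(t)$.*

Hypotheses (H1)–(H3) correspond to (H₃)–(H₅) of [1]. The positive lower bound on $\bar r$ assumed there is not needed. Every velocity satisfying condition (9′) of [1] belongs to our $U(t)$. Since $\bar x$ is feasible, the zeros of $g(t,\bar x(t))$ are points of its maximum, as required of the support of $\mu$ in [1].

**Remark 3.1** In [1] the Lipschitz condition on $g$ is printed with "a.e.". It has to be read as holding for every $t$, which is how it is stated in Ioffe's companion paper [20], because otherwise the theorem is false. To see this, take $n=1$, $F\equiv\{0\}$, $S=\mathbb R^2$, the cost $x(0)$, $g(0,x)=\sqrt{|x|}$, and $g(t,x)=-1$ for $t>0$. Zero is the only feasible arc, and $\partial_C^>g(0,0)=\emptyset$ forces $\mu=0$. By (iii) $p$ is constant, and by (ii) $\lambda=p(0)=p(T)=0$. This contradicts (i).

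## 4 Proof of Theorem 3.1

We may assume that $\bar x\equiv0$ and $\ell(0,0)=0$. After changing the data on a null set, we may also assume that (H3) and $0\in F(t,0)$ hold for all $t$. We decrease $\bar\varepsilon$ so that $\ell$ is Lipschitz on $\bar\varepsilon B$ and $\ell([x])\ge0$ for all feasible $x$ with $\|x\|_{1,1}\le\bar\varepsilon$.

**1. The velocity penalty.** Enumerate as $(c_i,r_i,R_i,\rho_i)$, $i\ge1$, all quadruples consisting of a point of $\mathbb Q^n$ and three positive rationals. For $i=0$ take the time-dependent quadruple $(0,\bar r(t),\bar R(t),\bar\varepsilon)$. Let $\Omega_i$ be the set of $t$ for which $F(t,\cdot)$ satisfies (1) with the $i$th quadruple, and let $\pi_i$ be the corresponding function from Proposition 2.1. Then $\Omega_0=[0,T]$, and the other $\Omega_i$ are measurable by Sect. 2.3. For $m\ge1$ put

$$
\delta_m=\min_{0\le i\le m}\rho_i,\qquad k_m(t)=1+\frac3\eta\max_{0\le i\le m}R_i,
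$$

$$
P_m(t,y,v)=\min\{\pi_i(v):\ 0\le i\le m,\ t\in\Omega_i,\ |y|\le\delta_m,\ v\in F(t,y)\cap B(c_i,r_i)\},
$$

with $\min\emptyset=\infty$. Then $\delta_m\downarrow0$, each $k_m$ is summable, and the following properties hold.

**(P1)** $P_m$ is nonnegative, measurable, and lsc in $(y,v)$. It is finite only if $|y|\le\delta_m$ and $v\in F(t,y)$.

**(P2)** $P_m(t,y,v)=0$ if $|y|\le\delta_m$, $v\in F(t,y)$ and $|v|\le(1-\eta)\bar r(t)$.

**(P3)** If $P_m(t,y,v)<\infty$ and $|x|\le\delta_m$, there is $v'$ with

$$
P_m(t,x,v')+|v'-v|\le P_m(t,y,v)+k_m(t)|x-y| .
$$

**(P4)** If $F(t,\cdot)$ has the Aubin property at $(0,u)$ and $|\xi_m|\le\delta_m$, there are $u_m\to u$ with $P_m(t,\xi_m,u_m)=0$ for all large $m$.

Lower semicontinuity follows from Proposition 2.1(a), and (P2) comes from the index $i=0$. Property (P3) is Proposition 2.1(b) for an index attaining the minimum.

To prove (P4), choose positive rationals $r,R,\rho$ such that the first condition in (1) holds for the ball $B(u,2r)$ and $R\rho<(1-\eta)r/2$. Choose $c\in\mathbb Q^n$ with $|c-u|<(1-\eta)r/2$, so that $B(c,r)\subset B(u,2r)$. For $|x|\le\rho$, the set $F(t,x)$ contains a point within $R|x|$ of $u$, and this point lies in $B(c,(1-\eta)r)$. Hence $t\in\Omega_i$, where $i$ is the index of $(c,r,R,\rho)$. For $m\ge i$, let $u_m$ be the point just found for $x=\xi_m$.

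**2. The penalized functional.** In Steps 2–4 we fix $m$ and drop it from the notation. Let $0<\varepsilon<\min\{\delta,1/4\}$, and put $w(t)=18\|k\|_1k(t)$.

Let $X$ be the complete metric space of all $z=(\zeta,e)$, where $\zeta=(a,y,v)$, such that

$$
e\in S,\qquad |y(t)|\le\delta\ \text{a.e.},\qquad \|z\|:=\|\zeta\|+|e|\le\delta .
$$

We write $x$ for $x_\zeta$ and set $G(x)=\max_tg(t,x(t))$. By (H2) the maximum is attained, and $G$ is $K$-Lipschitz for the supremum norm. Define

$$
\sigma(z)=\Big(\big((\ell(e)+\varepsilon^2)^+\big)^2+\big(G(x)^+\big)^2+\big|[x]-e\big|^2+\int_0^Tw|x-y|^2dt\Big)^{1/2},
$$

$$
J(z)=\sigma(z)+\int_0^TP(t,y(t),v(t))\,dt .
$$

The function $\sigma$ is continuous on $X$ by dominated convergence, so $J$ is lsc by Fatou's lemma. Also $J\ge0$ and $J(0)=\varepsilon^2$. Ekeland's principle gives $\hat z=(\hat a,\hat y,\hat v,\hat e)$ with $\|\hat z\|\le\varepsilon$ that minimizes $J(z)+\varepsilon\|z-\hat z\|$ on $X$. Let $\hat x$ be the corresponding arc. Since $J(\hat z)$ is finite, $\hat v(t)\in F(t,\hat y(t))$ a.e.

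We have $\hat\sigma:=\sigma(\hat z)>0$. Otherwise $\hat y=\hat x$ a.e., and $\hat x$ would be a feasible arc with $\|\hat x\|_{1,1}\le\bar\varepsilon$ and cost at most $-\varepsilon^2$. We can therefore set

$$
\lambda=\frac{(\ell(\hat e)+\varepsilon^2)^+}{\hat\sigma},\quad \kappa=\frac{G(\hat x)^+}{\hat\sigma},\quad b=(b^0,b^1)=\frac{[\hat x]-\hat e}{\hat\sigma},\quad q=\frac{w(\hat x-\hat y)}{\hat\sigma}.
$$

The function $q$ is summable, and

$$
\lambda^2+\kappa^2+|b|^2+\int_0^T\frac{|q|^2}{w}\,dt=1.\tag{4}
$$

**3. Pointwise minimality.** We estimate $\sigma$ from above near $\hat z$. Put $h=x-\hat x$, so that $\|h\|_\infty\le\|z-\hat z\|$. We use the elementary relations

$$
\sigma-\hat\sigma\le\frac{\sigma^2-\hat\sigma^2}{2\hat\sigma},\qquad (s^+)^2-(\hat s^+)^2\le2\hat s^+(s-\hat s)+(s-\hat s)^2,
$$

$$
|x-y|^2=|\hat x-y|^2+2\langle\hat x-\hat y,h\rangle+\langle2(\hat y-y)+h,h\rangle .
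$$

By dominated convergence, $\int_0^Tw\,|2(\hat y-y)+h|\,dt\to0$ as $z\to\hat z$ in $X$. Since $\ell$ and $G$ are Lipschitz, it follows that

$$
\begin{aligned}\sigma(z)-\hat\sigma\le{}&\lambda(\ell(e)-\ell(\hat e))+\kappa(G(x)-G(\hat x))+\langle b,[h]-(e-\hat e)\rangle\\&+\int_0^T\Big(\langle q,h\rangle+\frac{w}{2\hat\sigma}\big(|\hat x-y|^2-|\hat x-\hat y|^2\big)\Big)dt+o(\|z-\hat z\|).\end{aligned}
$$

To estimate the term with $G$, introduce the compact set

$$
A=A_m=\operatorname{cl}\{(t,\theta):\ \theta\in\partial g(t,\xi)\text{ for some }\xi\text{ with }|\xi|<\delta_m,\ g(t,\xi)>0\}\subset[0,T]\times KB .
$$

Suppose that $\kappa>0$ and that $z$ is close to $\hat z$. Choose $t$ with $g(t,x(t))=G(x)$. On the segment joining $\hat x(t)$ and $x(t)$ we have $|\xi|<\delta$ and $g(t,\xi)\ge G(\hat x)-2K\|h\|_\infty>0$. By (S3), there is $\theta$ with $(t,\theta)\in A$ and

$$
G(x)-G(\hat x)\le g(t,x(t))-g(t,\hat x(t))\le\langle\theta,h(t)\rangle .
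$$

We absorb the remainder $o(\|z-\hat z\|)$ by doubling $\varepsilon$ in the Ekeland term. Thus $\hat z$ is a local minimizer on $X$ of

$$
\begin{aligned}&\lambda\ell(e)+\kappa\max_{(t,\theta)\in A}\langle\theta,x(t)-\hat x(t)\rangle+\langle b,[x]-e\rangle\\&\qquad+\int_0^T\Big(\langle q,x\rangle+\frac{w}{2\hat\sigma}|\hat x-y|^2+P(t,y,v)\Big)dt+2\varepsilon\|z-\hat z\|,\end{aligned}
$$

where the second term is omitted if $\kappa=0$. Varying $e$ alone and using (S1), we get

$$
b\in\lambda\partial\ell(\hat e)+N(S,\hat e)+2\varepsilon B.\tag{5}
$$

Now fix $e=\hat e$. Integration by parts gives

$$
\langle b,[x]\rangle+\int_0^T\langle q,x\rangle dt=\Big\langle b^0+b^1+\int_0^Tq\,ds,\ a\Big\rangle+\int_0^T\Big\langle b^1+\int_t^Tq\,ds,\ v(t)\Big\rangle dt ,
$$

so the functional has the form considered in Proposition 2.2. By (P1) and $\|\hat z\|<\delta$, all admissible triples near $(\hat a,\hat y,\hat v)$ give points of $X$. The proposition therefore supplies a measure $\nu$ on $A$ of mass $\kappa$. Set

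$$
p(t)=-b^1-\int_t^Tq\,ds-\beta_\nu(t).\tag{6}
$$

The first conclusion of the proposition says that $\hat a$ minimizes $\langle b^0-p(0),a\rangle+2\varepsilon|a-\hat a|$, that is,

$$
|p(0)-b^0|\le2\varepsilon.\tag{7}
$$

The second says that, for almost every $t$, the pair $(\hat y(t),\hat v(t))$ minimizes on $\mathbb R^{2n}$ the function

$$
\frac{w(t)}{2\hat\sigma}|\hat x(t)-y|^2+P(t,y,v)-\langle p(t),v\rangle+2\varepsilon\big(|y-\hat y(t)|+|v-\hat v(t)|\big).\tag{8}
$$

In particular, comparison with $y=\hat x(t)$ gives, for almost every $t$ and all $v\in\mathbb R^n$,

$$
\tfrac12|q|\,|\hat x-\hat y|+P(t,\hat y,\hat v)+\langle p,v-\hat v\rangle\le P(t,\hat x,v)+2\varepsilon\big(|\hat x-\hat y|+|v-\hat v|\big).\tag{9}
$$

**4. A lower bound for the multipliers.** We claim that

$$
\omega:=\lambda+\kappa+|b|+\|p\|_\infty\ge\tfrac12.\tag{10}
$$

We may suppose that $\|p\|_\infty\le1/2$, so that $|p(t)|+2\varepsilon\le1$. In (9) take the point $v'$ given by (P3) for $(\hat y(t),\hat v(t))$ and $\hat x(t)$. Then

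$$
\tfrac12|q|\,|\hat x-\hat y|\le P(t,\hat x,v')+|v'-\hat v|-P(t,\hat y,\hat v)+\tfrac12|\hat x-\hat y|\le\big(k+\tfrac12\big)|\hat x-\hat y| .
$$

Since $q=0$ where $\hat x=\hat y$, we obtain $|q|\le2k+1\le3k$ a.e. By the choice of $w$, the integral in (4) is at most $1/2$. Hence $\lambda^2+\kappa^2+|b|^2\ge1/2$, and (10) follows.

**5. Passage to the limit.** We restore the index $m$ and write $x_m,y_m,v_m,e_m$ for $\hat x,\hat y,\hat v,\hat e$. Let

$$
E_m=\{t:\ |y_m(t)|\ge\delta_m\ \text{ or }\ |v_m(t)|\ge(1-\eta)\bar r(t)\}.
$$

The positive function $\min\{\delta_m,(1-\eta)\bar r(t)\}$ has integral at most $\varepsilon$ over $E_m$. Hence, for fixed $m$, the measure of $E_m$ tends to zero with $\varepsilon$. As $w_m$ does not depend on $\varepsilon$, we can choose $\varepsilon=\varepsilon_m\le2^{-m}$ so small that $\int_{E_m}w_m\,dt\le4^{-m}$.

Then $e_m\to0$, $x_m\to0$ uniformly, and $(y_m,v_m)\to0$ a.e. Since $w_m\ge18T$, the measures of the $E_m$ have a finite sum. Thus almost every $t$ lies in only finitely many $E_m$.

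Divide $\lambda,\kappa,b,q,\nu,p$ by $\omega$, and denote the results by $\lambda_m,\kappa_m,b_m,q_m,\nu_m,p_m$. Then

$$
\lambda_m+\kappa_m+|b_m|+\|p_m\|_\infty=1.\tag{11}
$$

Relation (6) is preserved. By (10), relations (5) and (7) hold with $4\varepsilon_m$ in place of $2\varepsilon$.

For almost every $t\notin E_m$, the graph of $F(t,\cdot)$ is locally closed at $(y_m(t),v_m(t))$, and by (P2) $P_m(t,\cdot)$ vanishes on the graph near this point. Applying (S1) to (8), we get

$$
(q_m(t),p_m(t))\in N\big(\operatorname{Graph}F(t,\cdot),(y_m(t),v_m(t))\big)+4\varepsilon_m(B\times B).\tag{12}
$$

Proposition 2.1(c) now gives $|q_m|\le2\bar R+1$ a.e. outside $E_m$. On $E_m$, (4), (10) and the Cauchy–Schwarz inequality give

$$
\int_{E_m}|q_m|\,dt\le2\Big(\int_{E_m}w_m\,dt\Big)^{1/2}\to0 .
$$

Thus $(q_m)$ is uniformly integrable. Along a subsequence, $q_m\to q$ weakly in $L^1$, $\nu_m\to\nu$ weak\* on $[0,T]\times KB$, $\lambda_m\to\lambda$ and $b_m\to b$. From now on, letters without an index denote these limits.

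Define $p$ by (6), and let $\mu$ be the projection of $\nu$ to $[0,T]$. Then $p_m(t)\to p(t)$ for $t=0$ and for every $t$ that is not an atom of $\mu$. It remains to verify the assertions of the theorem.

*The measure.* The compact sets $A_m$ decrease, so $\nu$ is supported on $A_\infty=\bigcap A_m$. Each $(t,\theta)\in A_\infty$ is a limit of points $(t_j,\theta_j)$ with $\theta_j\in\partial g(t_j,\xi_j)$, $\xi_j\to0$ and $g(t_j,\xi_j)>0$. Upper semicontinuity and feasibility give $g(t,0)=0$, and therefore $\theta\in\partial_C^>g(t,0)$. In particular, $\mu$ has the required support.

Disintegrate $\nu$ as $\nu_t(d\theta)\mu(dt)$, and put $\gamma(t)=\int\theta\,\nu_t(d\theta)$. For $\mu$-almost every $t$, this point lies in the convex hull of the compact $t$-section of $A_\infty$, hence in $\partial_C^>g(t,0)$. Since $\beta_\nu(t)=\int_{[t,T]}\gamma\,d\mu$, the function $p$ has the stated form.

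*Transversality.* By (7), $p(0)=b^0$. By (6), $-p(T)-\gamma(T)\mu(\{T\})=b^1$. Now (5) and (S2) give (ii).

*The Euler–Lagrange inclusion.* Let

$$
Q(t)=\{q':(q',p(t))\in N(\operatorname{Graph}F(t,\cdot),(0,0))\}.
$$

By Proposition 2.1(c), this is a compact subset of $\bar R(t)|p(t)|B$. For almost every $t$ the sequence $(q_m(t))$ is bounded, and by (12) and (S2) its cluster points lie in $Q(t)$. Hence $d(q_m(t),\operatorname{conv}Q(t))\to0$ a.e. By Mazur's theorem, suitable convex combinations of the tails of $(q_m)$ converge to $q$ a.e. This proves (iii), and also $|q(t)|\le\bar R(t)|p(t)|$ a.e.

*The maximum condition.* Fix $t$ at which (9) holds for all $m$, $(y_m(t),v_m(t))\to0$ and $p_m(t)\to p(t)$. Almost every $t$ has these properties. Suppose that $F(t,\cdot)$ has the Aubin property at $(0,u)$, and take $u_m$ from (P4) with $\xi_m=x_m(t)$. For large $m$, (9) yields

$$
\langle p_m(t),u_m-v_m(t)\rangle\le4\varepsilon_m\big(|x_m(t)-y_m(t)|+|u_m-v_m(t)|\big).
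$$

In the limit $\langle p(t),u\rangle\le0$. The inequality extends to the closure $U(t)$, which proves (iv).

*Nontriviality.* Suppose that $\lambda=0$, $\mu=0$ and $p\equiv0$. Then $b=0$ and $q=0$. Moreover $\kappa_m\to0$, so $\beta_{\nu_m}\to0$ uniformly. The functions $\int_t^Tq_m\,ds$ are equicontinuous and converge to zero pointwise, hence uniformly. By (6), $\|p_m\|_\infty\to0$, which contradicts (11).

We may therefore divide $\lambda,\mu,p,q$ by $\lambda+\|p\|_\infty+\mu([0,T])$. This preserves (ii)–(iv) and gives (i), together with $|q|\le\bar R|p|\le\bar R$. The theorem is proved. □

## 5 On an Open Problem

In [1, Sect. 6] it is asked whether (iv) extends, also in the singular case, to all $u\in F(t,\bar x(t))$ for which $d(u,F(t,\cdot))$ is continuous near $\bar x(t)$. It does not, even if this function is globally Lipschitz.

Let $n=2$, $g\equiv-1$ and $S=\{0\}\times\mathbb R^2$. Take the cost $-x_1(T)$ and the mapping

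$$
F(x)=\{(0,0)\}\cup\{(1,sx_1):\ s\in\{-1,1\},\ sx_2\le0\}.
$$

Its graph is closed, and (H1)–(H3) hold for $\bar x\equiv0$ with $\bar r=1/2$ and $\bar R=0$.

Along any feasible arc $\dot x_1\in\{0,1\}$, so $x_1\ge0$ and $x_2\dot x_2\le0$. Hence $x_2\equiv0$. Then $x_1\dot x_1=|\dot x_2|=0$ a.e., so $x_1\equiv0$. Thus $\bar x$ is the only feasible arc, and it is optimal.

For any multipliers satisfying (i)–(iii) we have $\mu=0$, because $\partial_C^>g$ is empty. We also have $q=0$, because the graph coincides with $\mathbb R^2\times\{0\}$ near the origin. By (i) and (ii), $p\equiv(\lambda,0)$ with $\lambda=1/2$.

Now take $u=(1,0)\in F(0)$. The function $d(u,F(x))=\min\{1,|x_1|\}$ is Lipschitz, but $\langle p,u\rangle=1/2>0$.

## 6 Conclusions

Under (H1)–(H3), the Euler–Lagrange inclusion, the maximum condition and the lower bound on the multipliers all come from the finite-dimensional problem (8). Inequality (2) allows the argument to work directly with a pseudo-Lipschitz mapping, and the state constraint requires only a mean value inequality and one separation. The example of Sect. 5 shows that the Aubin property in the definition of $U(t)$ cannot be replaced by continuity of the distance from the single velocity $u$. It does not settle the case in which $d(v,F(t,\cdot))$ is assumed continuous for all $v$ near $u$.

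## References

1. Ioffe, A.D.: On generalized Bolza problem and its application to dynamic optimization. J. Optim. Theory Appl. **182**, 285–309 (2019)
2. Smirnov, G.V.: Discrete approximations and optimal solutions to differential inclusions. Cybernetics **27**, 101–107 (1991)
3. Loewen, P.D., Rockafellar, R.T.: Optimal control of unbounded differential inclusions. SIAM J. Control Optim. **32**, 442–470 (1994)
4. Ioffe, A.D.: Euler–Lagrange and Hamiltonian formalisms in dynamic optimization. Trans. Am. Math. Soc. **349**, 2871–2900 (1997)
5. Vinter, R.B., Zheng, H.: The extended Euler–Lagrange condition for nonconvex variational problems. SIAM J. Control Optim. **35**, 56–77 (1997)
6. Clarke, F.H.: Necessary conditions in dynamic optimization. Mem. Am. Math. Soc. **173**(816) (2005)
7. Bettiol, P., Boccia, A., Vinter, R.B.: Stratified necessary conditions for differential inclusions with state constraints. SIAM J. Control Optim. **51**, 3903–3917 (2013)
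8. Bettiol, P., Vinter, R.B.: Principles of Dynamic Optimization. Springer, Cham (2024)
9. Ioffe, A.D.: Maximum principles for optimal control problems with differential inclusions. SIAM J. Control Optim. **62** (2024)
10. Clarke, F.H.: A decoupling principle in the calculus of variations. J. Math. Anal. Appl. **172**, 92–115 (1993)
11. Ioffe, A.D., Rockafellar, R.T.: The Euler and Weierstrass conditions for nonsmooth variational problems. Calc. Var. PDEs **4**, 59–87 (1996)
12. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
13. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
14. Mordukhovich, B.S.: Maximum principle in the problem of time optimal response with nonsmooth constraints. J. Appl. Math. Mech. **40**, 960–969 (1976)
15. Li, X., Yong, J.: Optimal Control Theory for Infinite Dimensional Systems. Birkhäuser, Boston (1995)
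16. Warga, J.: Optimal Control of Differential and Functional Equations. Academic Press, New York (1972)
17. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
18. Castaing, C., Valadier, M.: Convex Analysis and Measurable Multifunctions. Lecture Notes in Mathematics, vol. 580. Springer, Berlin (1977)
19. Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)
20. Ioffe, A.D.: Towards the theory of strong minimum. A view from variational analysis. arXiv:1904.10647 (2019)
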